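# Weak recovery below the Kesten–Stigum threshold is NC¹-hard in the sparse stochastic block model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a worst-case to average-case reduction for the stochastic block model that works up to the Kesten–Stigum (KS) threshold. Fix the number of communities, the average degree and the bias, strictly below the threshold. We encode any fan-in-two Boolean circuit of depth $c\log n$ in a random $n$-vertex graph, each edge of which depends on $O(1)$ input bits. For every input, the graph is $n^{-c}$-close to a block model in which the label of one chosen vertex records the value of the circuit. The constant $c>0$ is small, and the reduction is nonuniform.

Two sharp thresholds follow. Unless $\mathsf{NC}^1$ has constant-depth threshold circuits of quasipolynomial size, such circuits achieve weak recovery above the KS threshold and fail below it. With no assumption, polynomial threshold functions need degree $n^{\Omega(1)}$ below the threshold, while degree $O(\log n)$ suffices above it.

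Earlier lower bounds for recovery at this threshold assume a low-degree conjecture [DHSS25, Li26] or concern the mean squared error of polynomials [SW25]. Ours use no average-case assumption, but they do not cover all polynomial-time algorithms.

The proof combines secret sharing on a tree with a decomposition of circuits into nearly linear steps. It also establishes the hardness of tree reconstruction conjectured by Moitra, Mossel and Sandon [MMS20], for every chain with positive transition probabilities.

## 1 Introduction

Community detection in sparse graphs is believed to have a sharp computational threshold [DKMZ11]. Above the Kesten–Stigum threshold, efficient algorithms find a partition correlated with the hidden one [Mas14, AS18]. Below it, exhaustive search can still succeed if the number of communities is a large enough constant [BMNN16], but no efficient algorithm is known. We show that this threshold can be located by a reduction from a worst-case problem.

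**The model and the recovery rate.** Throughout, $k\ge2$, $d>0$ and $\varepsilon\in(0,1]$ are fixed, and $n\to\infty$.

**Definition 1.1 (Symmetric stochastic block model).** In $\mathrm{SSBM}(n,\frac dn,\varepsilon,k)$, the labels $x_1,\dots,x_n$ are independent and uniform in $[k]$. Put $M^\circ_{uv}=\mathbf 1[x_u=x_v]-\frac1k$. Given the labels, the graph $Y$ contains each pair $uv$ independently with probability $\theta^\circ_{uv}=\frac dn(1+\varepsilon M^\circ_{uv})$.

The KS threshold is $\varepsilon^2d=k^2$. We measure success as Ding, Hua, Slot and Steurer [DHSS25] do.

**Definition 1.2 (Recovery rate).** For $M\in\mathbb R^{n\times n}$ let
$$\operatorname{cor}(M)=\frac{\langle M,M^\circ\rangle}{\|M\|_F\|M^\circ\|_F},\qquad \operatorname{cor}(0)=0 .$$
An estimator has *recovery rate* $\delta$ on an instance if $\operatorname{cor}(M)\ge\delta$. It achieves *weak recovery* if, for all large $n$, it has rate $\Omega(1)$ with probability $\Omega(1)$.

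**Evidence for hardness.** Assuming a low-degree conjecture from [MW23], the paper [DHSS25] rules out rate $n^{-0.49}$ below the threshold in time $\exp(n^{0.99})$. Li [Li26] develops this approach further. These conjectures are themselves statements about average-case hardness, and some general versions of them are false [BHJK25].

A reduction from a standard problem would be independent evidence. The authors of [DHSS25] regard that route as unpromising, because it must locate the threshold to the exact constant.

**Question 1.3.** Is there a reduction from a worst-case problem to weak recovery that works whenever $\varepsilon^2d<k^2$?

**Thresholded polynomials.** Sohn and Wein [SW25] prove that polynomials of degree $n^{\Omega(1)}$ have trivial mean squared error below the threshold. Such a bound does not control the *sign* of a polynomial, since rare inputs can dominate the second moment. For the same reason it does not control the recovery rate. Lower bounds against polynomial threshold functions are known for few planted problems; see [DKLP25] and the discussion in [NW26, Section 1.2].

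**Question 1.4.** Can the signs of low-degree polynomials achieve weak recovery below the KS threshold?

The answer to the first question is yes, and this implies that the answer to the second is no.

## 2 Main result

### 2.1 A worst-case to average-case reduction

The reduction applies to all *positive balanced* block models. Such a model has labels drawn independently from a positive distribution $\pi$ on $[k]$, and edge probabilities $\frac dnB_{x_ux_v}$. The matrix $B$ is fixed and symmetric, has positive entries, and satisfies $B\pi=\mathbf 1$. Let $\lambda$ be the second largest modulus of an eigenvalue of the stochastic matrix $K=B\operatorname{diag}(\pi)$. The symmetric model has $\lambda=\varepsilon/k$.

For $F:\{0,1\}^m\to\{0,1\}$, let $\operatorname{depth}(F)$ be the least depth of a circuit for $F$ with arbitrary gates of fan-in two. A map on $\{0,1\}^m$ is *$\ell$-local* if each output coordinate depends on at most $\ell$ input bits.

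**Theorem 2.1 (Encoding circuits in the block model).** Fix a positive balanced model with $d\lambda^2<1$. There are $\ell\in\mathbb N$ and $c>0$ such that the following holds for all large $n$. Let $\operatorname{depth}(F)\le c\log_2n$, let $a_0,a_1$ be labels, let $u$ be a vertex, and let $W\not\ni u$ be a set of at most $n^{0.9}$ vertices.

Then there is a random $\ell$-local map $\Phi$ such that, for **every** $z\in\{0,1\}^m$,
$$d_{\rm TV}\Big(\operatorname{Law}\Phi(z),\ \operatorname{Law}\big((Y,x_W)\mid x_u=a_{F(z)}\big)\Big)\le n^{-c}.$$
The labels that $\Phi$ outputs for $W$ do not depend on $z$.

Any method for guessing the label of $u$ therefore evaluates $F$.

### 2.2 Computational lower bounds for weak recovery

We return to the symmetric model. A *threshold circuit* has gates $\mathbf 1[\sum_iw_iy_i>w_0]$ with arbitrary real weights and fan-in. It *computes* $M$ if each entry of $M$ is a fixed real linear combination of its gate values. This includes outputs written in binary.

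**Theorem 2.2 (Weak recovery is $\mathsf{NC}^1$-hard).** Suppose $\varepsilon^2d<k^2$. There is $c>0$ such that the following holds for all large $n$. Suppose a threshold circuit of depth $\Delta$ and size $S$ has recovery rate $n^{-c}$ with probability at least $n^{-c}$. Then every $F$ with $\operatorname{depth}(F)\le c\log_2n$ has a threshold circuit of depth $\Delta+O(1)$ and size $(nS)^{O(1)}$.

Thus weak recovery in $\mathsf{TC}^0$ at any point below the threshold would imply $\mathsf{TC}^0=\mathsf{NC}^1$. For weaker classes we need no assumption.

**Theorem 2.3 (Unconditional lower bounds).** Suppose $\varepsilon^2d<k^2$. There is $c>0$ such that
$$\mathbb P\big[\,|\operatorname{cor}(M)|\ge n^{-c}\,\big]\le n^{-c}$$
for all large $n$, in each of the following cases.

1. All entries of $M$ are polynomials of degree at most $n^c$ in the input.
2. All entries of $M$ are signs of such polynomials.
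3. Each entry of $M$ is a $\pm1$-valued threshold gate on top of an AND/OR/NOT circuit of constant depth $\Delta$ and size at most $\exp(n^{c/\Delta})$.

In both theorems, the input may also contain the true labels of a fixed set of $n^{0.8}$ vertices. Those labels alone give rate about $n^{-0.2}$. The paper [DHSS25] asks whether an initialization of rate $n^{-0.49}$ can be boosted to weak recovery in polynomial time. Within the classes of Theorem 2.3, even this stronger initialization cannot be boosted.

Known estimators give the matching upper bound.

**Corollary 2.4 (Sharp thresholds).** If $\varepsilon^2d>k^2$, signs of polynomials of degree $O(\log n)$ achieve weak recovery. Consequently, for $\varepsilon^2d\ne k^2$:

- Polynomial threshold functions of polylogarithmic degree achieve weak recovery if and only if $\varepsilon^2d>k^2$.
- The same holds for constant-depth threshold circuits of quasipolynomial size, unless all of $\mathsf{NC}^1$ has such circuits.

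Our exponent $c$ is much smaller than the exponent $0.49$ in [DHSS25], and our classes of algorithms are narrower. In exchange, the average-case conjecture is either removed or replaced by a worst-case separation.

### 2.3 Consequences for learning and for trees

**Corollary 2.5 (Learning the edge probabilities).** Suppose $\varepsilon^2d<k^2$. If the entries of $\hat\theta$ are polynomials of degree at most $n^c$, then with probability $1-o(1)$,
$$\|\hat\theta-\theta^\circ\|_F^2\ge(1-o(1))\,\frac{\varepsilon^2d}{k^2}\,(k-1)d .$$
A threshold circuit that beats this bound by a constant factor, with constant probability, satisfies the hypothesis of Theorem 2.2.

The main work takes place on a tree. In the *broadcast process* with stochastic matrix $K$, the children of a vertex with label $a$ draw independent labels from the row $K_a$. Write $P^a$ for the law of the labels in generation $t$ when the root has label $a$.

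**Theorem 2.6 (Encoding circuits in a broadcast process).** Let $K$ have positive entries and second eigenvalue modulus $\lambda$. Let $\mathcal T$ be a Galton–Watson tree whose offspring law has mean $d>0$ and finite exponential moments of all orders. If $d\lambda^2<1$, there are $\ell$, $C_0$ and $\zeta<1$ with the following property.

For all $t\ge1$, all $F$ and all labels $a_0,a_1$, there is a random $\ell$-local map $\Phi_{\mathcal T}$, depending on the first $t$ generations of $\mathcal T$, such that
$$\mathbb E_{\mathcal T}\max_z\ d_{\rm TV}\big(\operatorname{Law}\Phi_{\mathcal T}(z),\,P^{a_{F(z)}}\big)\le C_0^{\operatorname{depth}(F)+1}\zeta^t .$$
In particular, on the $d$-ary tree, no $\mathsf{TC}^0$ family distinguishes two root labels from the leaves with constant advantage, unless $\mathsf{TC}^0=\mathsf{NC}^1$.

**Related work.** The closest predecessor is [MMS20]. It proves that reconstruction is $\mathsf{NC}^1$-hard for a specially designed chain with 16 labels, and conjectures that this behavior is general below the KS threshold. Theorem 2.6 proves the hardness for every positive chain. Above the threshold, counting labels suffices [KS66, MP03].

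Low-degree lower bounds on trees are due to Koehler and Mossel [KM22] for $\lambda=0$, and to Huang and Mossel [HM25] up to the threshold. Lower bounds against AND/OR circuits for other random problems appear in [Ros08, GMZ23]. A map like $\Phi$ is a randomized encoding in the spirit of [AIK06]. The extra difficulty here is that its output distribution is prescribed.

## 3 Preliminaries

### 3.1 Circuits and polynomials

All circuit classes are nonuniform. The class $\mathsf{NC}^1$ consists of the families with $\operatorname{depth}(F)=O(\log m)$. The class $\mathsf{TC}^0$ consists of those with threshold circuits of constant depth and polynomial size.

We set $\operatorname{sgn}(y)=1$ for $y>0$ and $\operatorname{sgn}(y)=-1$ otherwise. A *polynomial threshold function* (PTF) is $\operatorname{sgn}p$ for a real polynomial $p$. On the cube we may assume that $p$ never vanishes. A product of PTFs is therefore a PTF, of degree at most the sum of their degrees.

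**Fact 3.1 ([ABFR94]).** (a) A PTF of degree $r\ge1$ on $\{0,1\}^m$ has correlation $O(r/\sqrt m)$ with parity under the uniform distribution.

(b) Take an AND/OR/NOT circuit of depth $\Delta$ with $S$ gates and inputs, and any input distribution. There are real polynomials of degree $O(\log(S/\delta))^{2\Delta}$, one per gate, that simultaneously equal the gate values with probability at least $1-\delta$.

**Fact 3.2 ([HS17, SW25]).** If $\varepsilon^2d>k^2$, there are $\delta>0$ and polynomials $p$ of degree $O(\log n)$ with $\mathbb E\,p(Y)^2=1$ and $\mathbb E[p(Y)M^\circ_{12}]\ge\delta$ for all large $n$.

### 3.2 The $\chi^2$ divergence

For a positive distribution $P$ and a signed measure $X$ on a finite set, let $\|X\|_P^2=\sum_yX(y)^2/P(y)$. The divergence $\chi^2(Q\|P)=\|Q-P\|_P^2$ is jointly convex, does not increase under a channel, and is at least $d_{\rm TV}(Q,P)^2$.

The quantity $1+\chi^2$ is multiplicative over products. Hence, if $\chi^2(Q_j\|P_j)\le y$ for $j=1,\dots,D$, then
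$$\chi^2\Big(\bigotimes_jQ_j\,\Big\|\,\bigotimes_jP_j\Big)\le(1+y)^D\sum_j\chi^2(Q_j\|P_j).\tag{3.1}$$

### 3.3 Organization

Section 4 explains the ideas. Appendix A constructs the encoding on trees, and Appendix B moves it to graphs. Appendix C derives the lower bounds and the corollaries.

## 4 Techniques

We want to sample the leaves of a broadcast process whose root label is $a_{F(z)}$, although no leaf can compute $F$. We work downwards from the root. Each vertex is assigned a label distribution that depends on $z$, and we try to make this dependence simpler at every generation.

**Where the threshold comes from.** Suppose that $F(z)$ entered only through independent biases of order $\lambda^t$ at the $d^t$ leaves. Ignoring them would cost about $(d\lambda^2)^t$ in $\chi^2$ divergence. The same contraction underlies the robust reconstruction theorem of Janson and Mossel [JM04]. But the root also affects the correlations between leaves, and those must be reproduced.

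**Producing correlations by secret sharing.** Let $G$ and $H$ be Boolean functions and let $\omega$ be a random sign. Bias one vertex by $\omega G(z)$ and another by $\omega H(z)$. The two marginals do not change, while the correlation changes in proportion to $G(z)H(z)$. Neither vertex needs to know this product.

Now suppose a vertex has a small bias proportional to $GH$. Its effect on the children splits into independent biases, smaller by a factor of about $\lambda$, and a remainder with zero marginals. Secret sharing produces the remainder exactly.

**Making the bias small.** The root depends on $F$ at full strength, so this step does not yet apply. We prove identities of the form
$$F(z)=\mathbb E\big[F'(z)+\sigma G(z)H(z)\big]\quad\text{for all }z,\qquad|\sigma|\le\beta,\tag{4.1}$$
where $F',G,H$ are random, simpler Boolean functions and $\beta$ is as small a constant as we wish. After $O(\operatorname{depth}F)$ steps, only functions of $O(1)$ input bits remain.

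It matters that $F'$ is Boolean, because the children must share a single parent label. The identities come from two moves. If $F$ accepts many points, delete a random one. If it accepts few points and has many variables, forget a random variable. The first move recalls the Baker–Pixley argument for near-unanimity operations [BP75].

> **Algorithm 4.1 (The sampler, in outline).**
> 1. At a vertex that depends on $F$, apply (4.1). Randomly either pass $F'$ to the children, or keep only a small bias proportional to $GH$.
> 2. At a vertex with a small bias, usually pass a smaller bias to each child. With probability proportional to the bias, give the children shares $G$ and $H$ instead.
> 3. Sample exactly once the function depends on few input bits. If too few generations remain, ignore the dependence on $z$.

**Controlling the error.** Many shares are created too close to the leaves to be simulated accurately, so a union bound fails. However, a branch taken with probability $p$ contributes only $O(p^2)$ to the $\chi^2$ divergence, because the main branch hides it. This preserves the contraction factor $d\lambda^2$.

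A vertex of very large degree can carry only a very small bias. Near such vertices we postpone Step 1, and we show that the delay is negligible.

## 5 Conclusion and future directions

For polynomial threshold functions, the KS threshold is the exact limit of weak recovery. For quasipolynomial-size threshold circuits of constant depth, the same holds under a worst-case assumption. Several questions remain.

- Is recovery below the threshold $\mathsf P$-hard? Our reduction hides labels only inside a tree, so a new idea seems necessary.
- Can the rate $n^{-c}$ be replaced by $n^{-0.49}$, and can $k$ and $d$ grow with $n$?
- What happens exactly at the threshold, or for models with zero entries, such as planted coloring?

## A Encoding circuits in a broadcast process

We state three lemmas, deduce the bound in Theorem 2.6, and then prove the lemmas. The last sentence of that theorem is proved in Appendix C.

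**Constants.** Let $\kappa$ be the smallest entry of $K$. On row vectors with zero sum, the map $v\mapsto vK$ has spectral radius $\lambda<1$. Choose $\eta\in(0,\frac12)$ such that
$$\vartheta:=\frac{\lambda+\eta}{1-\eta}<1,\qquad \rho:=(1+\eta)^2\vartheta^2<\frac1d .$$
For zero-sum $v$, put $\|v\|=\sum_{i\ge0}(\lambda+\eta)^{-i}\|vK^i\|_1$. This norm satisfies $\|v\|_1\le\|v\|$ and $\|vK\|\le(\lambda+\eta)\|v\|$. Set $\Lambda=9/\kappa$ and $\Gamma=\Lambda/\eta$.

A parameter $\beta\in(0,1)$ will be chosen last. It determines
$$q=\lceil1/\beta\rceil,\qquad \ell=3q^2,\qquad L=2^{2\ell+1}.$$

**Definition A.1 (Rank).** A $\{0,1\}$-valued function is obtained from a family $\mathcal C$ *in one step* if it satisfies (4.1) for some finitely supported random tuple with $F',G,H\in\mathcal C$ and $|\sigma|\le\beta$. Let $\mathcal C_0$ consist of the Boolean functions of at most $\ell$ input bits. Let $\mathcal C_{r+1}$ consist of those obtained from $\mathcal C_r$ in one step. Taking $\sigma=0$ shows that $\mathcal C_r\subseteq\mathcal C_{r+1}$.

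**Lemma A.2.** Every $F$ belongs to $\mathcal C_{L\cdot\operatorname{depth}(F)}$.

Now fix a tree truncated at generation $t$. Only the vertices in generation $t$ are called *leaves*. Let $D_u$ be the number of children of $u$, and define
$$\operatorname{cap}(u)=\min_w\ \vartheta^{-\operatorname{dist}(u,w)}\,\Gamma^{-D_w-1},$$
where $w$ ranges over $u$ and its descendants. For every child $j$ of $u$,
$$\operatorname{cap}(u)\le\Gamma^{-D_u-1},\qquad \vartheta\operatorname{cap}(u)\le\operatorname{cap}(j).\tag{A.1}$$

Let $P_u^\mu$ be the law of the leaf labels in the subtree of $u$ when the label of $u$ has law $\mu$. It is linear in $\mu$. A *target* is a map $z\mapsto\mu(z)$ into probability vectors. Its *error* at $u$ is
$$\min_\Phi\max_z\ \chi^2\big(\operatorname{Law}\Phi(z)\,\big\|\,P_u^{\mu(z)}\big),$$
where $\Phi$ ranges over random $\ell$-local maps. There are finitely many local maps, and all reference measures below are positive, so the minimum is attained.

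**Definition A.3 (Hard and soft targets).**

- A *hard target of rank $r$* has the form $\mu_{F(z)}$, where $F\in\mathcal C_r$ and all entries of $\mu_0,\mu_1$ are at least $\kappa/2$. Let $h_u(r)$ be the supremum of their errors at $u$.
- A *soft target of rank $r$ at $u$* has the form $\nu+G(z)H(z)v$. Here $G,H\in\mathcal C_r$, the vector $\nu$ is a row of $K$, and $v$ has zero sum with $\|v\|\le\operatorname{cap}(u)$. Let $s_u(r)$ be the least number such that each such target has error at most $s_u(r)\|v\|^2$.

**Lemma A.4.** There are $C,C_1\ge1$, depending only on $K$ and $\eta$, for which the following hold.

1. $h_u(0)=0$, and $h_u(r),s_u(r)\le2/\kappa$ for all $u$ and $r$.

If $u$ is not a leaf, $D=D_u$, and $j$ ranges over the children of $u$, then:

2. $h_u(r)\le C^D\sum_jh_j(r)$.
3. If $\operatorname{cap}(u)\ge C_1\beta$, then $h_u(r+1)\le C^D\sum_jh_j(r)+s_u(r)$.
4. $s_u(r)\le\rho\sum_js_j(r)+C^D\sum_jh_j(r)$.

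Call $u$ *bad* if $\operatorname{cap}(u)<C_1\beta$. For $A\ge2$, put
$$\phi(u)=\big(\rho+C^{D_u}/A\big)\,A^{\mathbf 1[u\text{ is bad}]} .$$

**Lemma A.5.** There are $A\ge2$, $\beta\in(0,1)$ and $\zeta\in(0,1)$ such that, for all $t\ge0$,
$$\mathbb E_{\mathcal T}\sum_{u_0,\dots,u_t}\ \prod_{i<t}\phi(u_i)\le\zeta^{2t}.$$
The sum runs over all paths from the root to a leaf.

*Proof of the bound in Theorem 2.6.* Take the constants from Lemma A.5 and define
$$y_u=\sup_{r\ge0}\ \max\big\{A^{-2r}h_u(r),\ A^{-2r-1}s_u(r)\big\}.$$
Let $u$ be a vertex that is not a leaf, and write $\Sigma=\sum_jy_j$. Part 4 of Lemma A.4 gives
$$A^{-2r-1}s_u(r)\le(\rho+C^D/A)\,\Sigma .$$
If $u$ is not bad, Part 3 and $A\ge2$ give
$$A^{-2r-2}h_u(r+1)\le\Big(\frac{C^D}{A^2}+\frac{\rho+C^D/A}{A}\Big)\Sigma\le(\rho+C^D/A)\,\Sigma .$$
If $u$ is bad, Part 2 gives $A^{-2r}h_u(r)\le C^D\Sigma$. Since $h_u(0)=0$, we have $y_u\le\phi(u)\Sigma$ in both cases. At a leaf, $y_u\le2/\kappa$. Iterating and applying Lemma A.5,
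$$\mathbb E_{\mathcal T}\,h_{\rm root}(r)\le\frac2\kappa A^{2r}\zeta^{2t}.\tag{A.2}$$

When the root has label $a_{F(z)}$, the subtrees of its children are independent. Each has the hard target $K_{a_{F(z)}}$, which has rank $r=L\cdot\operatorname{depth}(F)$ by Lemma A.2. Use an optimal map independently in each subtree. By (A.2) at height $t-1$, the expected total variation error is at most $d\sqrt{2/\kappa}\,A^r\zeta^{t-1}$. ∎

### A.1 Proof of Lemma A.2

Let $N>\ell$, and let $\mathcal J$ be the family of Boolean functions on $\{0,1\}^N$ that ignore at least one coordinate. We claim that every indicator $\mathbf 1_S$ is obtained from $\mathcal J$ in at most $2^N$ steps. The constant functions already lie in $\mathcal J$.

**Large sets.** If $|S|>q$, then
$$\mathbf 1_S=\mathop{\mathbb E}_{s\in S}\Big[\mathbf 1_{S\setminus\{s\}}+\frac1{|S|-1}\,\mathbf 1_{S\setminus\{s\}}\cdot1\Big].$$
The coefficient is at most $1/q\le\beta$. So $\mathbf 1_S$ is obtained in one step from smaller sets and the constant $1$.

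**Small sets.** Let $1\le|S|\le q$. Let $I$ be the set of coordinates $i$ for which $S$ and $S\oplus e_i$ are disjoint. Each pair of points in $S$ excludes at most one coordinate, so $|I|\ge N-q^2\ge2q^2$. Split $I$ into two nonempty sets $I_1,I_2$. For $s\in S$ and $j\in\{1,2\}$, define:

- $G_{s,j}(y)=1$ if and only if $y$ differs from $s$ in exactly one coordinate of $I_j$;
- $H_{s,j}(y)=1$ if and only if $y$ agrees with $s$ outside $I_j$.

Both functions lie in $\mathcal J$, and their product is $\sum_{i\in I_j}\mathbf 1_{\{s\oplus e_i\}}$. Therefore
$$\mathbf 1_S=\mathop{\mathbb E}_{i\in I}\mathbf 1_{S\cup(S\oplus e_i)}-\frac{2|S|}{|I|}\mathop{\mathbb E}_{s,j}\,G_{s,j}H_{s,j}.$$
The function $\mathbf 1_{S\cup(S\oplus e_i)}$ ignores coordinate $i$, and $2|S|/|I|\le1/q\le\beta$. This proves the claim.

Apply the claim for $N=\ell+1,\dots,2\ell$. Every Boolean function of $2\ell$ variables is then obtained from functions of $\ell$ of those variables in at most $L$ steps.

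Finally, fix a circuit for $F$. We show by induction on $i$ that every Boolean function of at most $\ell$ gates of depth at most $i$ lies in $\mathcal C_{Li}$. Inputs count as gates of depth zero, so the case $i=0$ is the definition. For $i>0$, such a function is a function of at most $2\ell$ gates of depth at most $i-1$. Substituting the values of those gates into the identities above completes the induction. ∎

### A.2 Proof of Lemma A.4

We begin with the secret-sharing step.

**Lemma A.6.** Let $\nu$ be a row of $K$ and let $D\ge1$. Let $\Xi$ be a signed measure on $[k]^D$ whose one-coordinate marginals vanish, with $\|\Xi\|_1\le(\kappa/3)^D$. For $G,H\in\mathcal C_r$, there is a random tuple $(\mu^1,\dots,\mu^D)$ of hard targets of rank $r$ such that, for all $z$,
$$\nu^{\otimes D}+G(z)H(z)\,\Xi=\mathbb E\bigotimes_j\mu^j(z).$$

*Proof.* Write $e_a$ for the point mass at $a$. Expanding each $e_{y_j}$ as $\nu+(e_{y_j}-\nu)$ gives
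$$\Xi=\sum_{J\subseteq[D]}\ \sum_{y\in[k]^D}\Xi(y)\bigotimes_{j\in J}(e_{y_j}-\nu)\otimes\bigotimes_{j\notin J}\nu .$$
The inner sum vanishes when $|J|\le1$, by the assumption on marginals.

Choose a pair $(y,J)$ with $|J|\ge2$ with probability $|\Xi(y)|(2/\kappa)^{|J|}$. These probabilities sum to at most $\|\Xi\|_1(1+2/\kappa)^D\le1$. With the remaining probability, set every $\mu^j$ equal to $\nu$.

Given $(y,J)$, draw signs $(\omega_j)_{j\in J}$ uniformly subject to $\prod_j\omega_j=\operatorname{sgn}\Xi(y)$. Let $F_j=G$ for the first element of $J$, and $F_j=H$ for the others. Set
$$\mu^j(z)=\nu+\frac\kappa2\,\omega_jF_j(z)\,(e_{y_j}-\nu)\quad(j\in J),\qquad\mu^j(z)=\nu\quad(j\notin J).$$
All entries are at least $\kappa/2$, so these are hard targets.

Now expand the tensor product. A product of signs over a nonempty proper subset of $J$ has mean zero, so only the terms for $\emptyset$ and $J$ survive. Since $\prod_{j\in J}F_j=GH$, averaging over $(y,J)$ gives the identity. ∎

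In the rest of the proof, we simulate a mixture by first choosing a component, with probabilities that do not depend on $z$. We simulate a product by using independent optimal maps for its factors. Both operations preserve locality.

**Part 1.** If $F\in\mathcal C_0$, draw one leaf configuration for each value of $F$ and let $F(z)$ select between them. This map is exact and $\ell$-local.

In general, we may ignore $z$. For a hard target, sampling from $P_u^{\mu_0}$ has error at most $\chi^2(\mu_0\|\mu_1)\le2/\kappa$. For a soft target we have $\|v\|_1\le1/\Gamma\le\kappa/2$. So sampling from $P_u^\nu$ has error at most $\chi^2(\nu\|\nu+v)\le\frac2\kappa\|v\|^2$.

In the remaining parts, all errors at $u$ vanish if $D=0$. We assume $D\ge1$.

**Part 2.** Draw independent labels $b_0\sim\mu_0$ and $b_1\sim\mu_1$. Then
$$P_u^{\mu_{F(z)}}=\mathbb E\bigotimes_jP_j^{K_{b_{F(z)}}}.$$
Each factor has a hard target of rank $r$. By convexity, Part 1 and (3.1), the error is at most $(3/\kappa)^D\sum_jh_j(r)$. This argument needs no lower bound on the entries of $\mu_0,\mu_1$.

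**Part 3.** Let $F\in\mathcal C_{r+1}$, with decomposition (4.1). Put $\gamma=\kappa/2$, take any row $\nu$ of $K$, and define
$$\mu_i'=\frac{\mu_i-\gamma\nu}{1-\gamma}\quad(i=0,1),\qquad v=\frac\sigma\gamma(\mu_1-\mu_0).$$
The $\mu_i'$ are probability vectors. Since $\mu_{F}=\mu_0+F\cdot(\mu_1-\mu_0)$, identity (4.1) gives
$$\mu_{F(z)}=\mathbb E\Big[(1-\gamma)\,\mu'_{F'(z)}+\gamma\big(\nu+G(z)H(z)v\big)\Big].$$
The proof of Part 2 handles the first component.

By equivalence of norms, $\|v\|\le C_1\beta$ for a constant $C_1$ depending only on $K$ and $\eta$. If $\operatorname{cap}(u)\ge C_1\beta$, the second component is thus a soft target of rank $r$ with $\|v\|\le1$. Its error is at most $s_u(r)$. Convexity gives the claim.

**Part 4.** Take a soft target with $v\ne0$, and write $g=G(z)H(z)\in\{0,1\}$. The labels of the children have joint law
$$\mathop{\mathbb E}_{a\sim\nu}\big[K_a^{\otimes D}+gV\big],\qquad V=\sum_bv(b)\,K_b^{\otimes D}.$$
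We will see that each bracket is a probability distribution. By convexity, it then suffices to treat a fixed $a$. Put
$$p=\Lambda^D\|v\|,\qquad v'=\frac{vK}{1-p},\qquad\Xi=\frac1p\Big(V-(1-p)\big[(K_a+v')^{\otimes D}-K_a^{\otimes D}\big]\Big).$$
Checking the cases $g=0$ and $g=1$ gives
$$K_a^{\otimes D}+gV=(1-p)\,(K_a+gv')^{\otimes D}+p\,\big(K_a^{\otimes D}+g\,\Xi\big).\tag{A.3}$$

By (A.1), we have $p\le\eta$ and $\|v'\|\le\vartheta\|v\|\le\operatorname{cap}(j)$ for every child $j$. So $K_a+gv'$ is a soft target of rank $r$ at each child.

Each one-coordinate marginal of $p\,\Xi$ equals $vK-(1-p)v'=0$. Moreover,
$$\|\Xi\|_1\le\frac{\|v\|_1+D\|v'\|_1}p\le\frac{1+D}{\Lambda^D}\le(\kappa/3)^D .$$
By Lemma A.6, the second component of (A.3) is a mixture of products of hard targets of rank $r$. Index its components by $\omega$.

Now pass to the leaves and fix $z$. The desired law and the simulated law have the forms
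$$P=(1-p)P_0+p\,\mathbb E_\omega P_\omega,\qquad Q=(1-p)Q_0+p\,\mathbb E_\omega Q_\omega .$$
All entries of $K_a+gv'$ are at least $\kappa/2$. Hence, pointwise,
$$P\ge(1-p)P_0\ge\tfrac12(\kappa/2)^DP_\omega .$$
The triangle inequality for $\|\cdot\|_P$ therefore gives
$$\|Q-P\|_P\le\|Q_0-P_0\|_{P_0}+p\sqrt2\,(2/\kappa)^{D/2}\max_\omega\|Q_\omega-P_\omega\|_{P_\omega}.\tag{A.4}$$

Since $\|v'\|\le\Gamma^{-D-1}$, we have $(1+\frac2\kappa\|v'\|^2)^D\le1+\eta$. Part 1 and (3.1) yield
$$\|Q_0-P_0\|_{P_0}^2\le(1+\eta)\,\vartheta^2\|v\|^2\sum_js_j(r),\qquad\|Q_\omega-P_\omega\|_{P_\omega}^2\le(3/\kappa)^D\sum_jh_j(r).$$
Square (A.4), using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ and $p^2=\Lambda^{2D}\|v\|^2$. We obtain
$$\chi^2(Q\|P)\le\|v\|^2\Big(\rho\sum_js_j(r)+C^D\sum_jh_j(r)\Big),\qquad C=\frac{12(1+1/\eta)\Lambda^2}{\kappa^2}.$$
This value of $C$ also serves in Parts 2 and 3. ∎

### A.3 Proof of Lemma A.5

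We use the spine decomposition [LPP95]. The expectation in the lemma equals $d^t\,\widehat{\mathbb E}\prod_{i<t}\phi(u_i)$. Under $\widehat{\mathbb E}$, each vertex $u_i$ of the spine has a size-biased number $\widehat D$ of children. One child continues the spine, and the others start independent Galton–Watson trees.

Put $\alpha=\log(1/\vartheta)/\log\Gamma$ and
$$X_i=\sup_w\ \big\{D_w-\alpha\operatorname{dist}(u_i,w)\big\},$$
where $w$ ranges over $u_i$ and the untruncated side trees attached to it. The variables $X_i$ are independent copies of one variable $X$, and $X_i\ge D_{u_i}$.

Let $D$ have the offspring law. For $s>0$ with $de^{-s\alpha}<1$, bounding the supremum by a sum gives
$$\mathbb Ee^{sX}\le\mathbb Ee^{s\widehat D}+\mathbb E[\widehat D]\ \mathbb E[e^{sD}]\sum_{r\ge1}d^{r-1}e^{-s\alpha r}<\infty .$$
So $X$ has finite exponential moments of all orders.

Write $C_1\beta=\Gamma^{-D_*-1}$, with $D_*>0$ to be chosen. If $u_j$ is bad, then some $w$ in its subtree satisfies $D_w-\alpha\operatorname{dist}(u_j,w)>D_*$. This $w$ is not a leaf. Let $u_i$ be the last spine vertex on the path to $w$. Then $j\le i<t$ and
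$$X_i>D_*+\alpha(i-j).$$
Charge $j$ to $i$. An index $i$ is charged at most $(1+X_i/\alpha)\,\mathbf 1[X_i>D_*]$ times. By independence,
$$\widehat{\mathbb E}\prod_{i<t}\phi(u_i)\le\Big(\mathbb E\Big[\big(\rho+C^X/A\big)\,A^{(1+X/\alpha)\mathbf 1[X>D_*]}\Big]\Big)^t .$$

First choose $A\ge2$ with $\rho+\mathbb E[C^X]/A<1/d$. As $D_*\to\infty$, the expectation on the right tends to this number, by dominated convergence. It is therefore below $1/d$ for large $D_*$. This fixes $\beta$ and $\zeta$. None of $C$, $C_1$, $\Gamma$ and $\alpha$ depends on $\beta$, so the choices are consistent. ∎

## B From trees to the block model

Let $t=\lfloor0.01\log n/\log(d+2)\rfloor$ and $N=n^{0.02}$. For a label $a$, define a law $\mathbb I_a$ for $(Y,x_W)$ as follows.

1. Draw $t$ generations of a Galton–Watson tree with Poisson$(d)$ offspring. If it has more than $N$ vertices, return a fixed outcome.
2. Place the root at $u$, and place the other tree vertices at random distinct positions outside $W\cup\{u\}$. Include the tree edges in $Y$.
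3. Label the tree by the broadcast process started from $a$. Give every other vertex an independent label from $\pi$.
4. Include each pair of two outside vertices, or of a leaf and an outside vertex, independently with its block model probability.

**Lemma B.1.** The law $\mathbb I_a$ is within total variation distance $O(n^{-0.01})$ of the law of $(Y,x_W)$ given $x_u=a$.

*Proof of Theorem 2.1.* In $\mathbb I_a$, the output depends on the tree labels only through the leaves. Replace the leaf labels by $\Phi_{\mathcal T}(z)$ from Theorem 2.6. Implement Step 4 by comparing each edge probability with an independent uniform variable.

Once all randomness is fixed, $x_W$ is constant and each edge is a function of at most one leaf label. So the resulting map is $\ell$-local. For every $z$, its error is at most
$$O(n^{-0.01})+C_0^{\,c\log_2n+1}\zeta^t .$$
This is at most $n^{-c}$ if $c$ is small enough. ∎

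### B.1 Proof of Lemma B.1

This is a version of the usual local coupling [MNS15]. Explore the block model from $u$ in breadth-first order. To process a vertex at depth less than $t$, reveal its neighbors among the undiscovered vertices, together with their labels. Stop if more than $N$ vertices have been discovered.

Given the history, the undiscovered labels are independent. Each has law proportional to $\pi(b)\prod_w(1-\frac dnB_{x_wb})$, where $w$ ranges over the processed vertices. This law equals $\pi(b)(1+O(N/n))$.

So when we process a vertex with label $a'$, each of $n-O(N)$ candidates independently becomes a child with label $b$ with probability $(1+O(N/n))\,dK_{a'b}/n$. By Poisson approximation, this step is within $O(N/n)$ of one generation of the broadcast process. The total error is $O(N^2/n)$. By symmetry, the positions of the discovered vertices are uniformly random.

The remaining discrepancies are as follows.

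- The tree has expected size at most $(d+1)^t\le n^{0.01}$. It has more than $N$ vertices with probability at most $n^{-0.01}$.
- The tree meets $W$ with probability $O(N|W|/n)=O(n^{-0.08})$.
- The law of each undiscovered label is at squared Hellinger distance $O(N^2/n^2)$ from $\pi$. Replacing all these laws by $\pi$ costs $O(N/\sqrt n)$ in total variation.
- Given the labels, the unexamined pairs are independent, with their block model probabilities. One of them joins two discovered vertices with probability $O(N^2/n)$.

Adding these bounds proves the lemma. ∎

## C Computational lower bounds for recovery and learning

Let $c_0\le0.01$ be a constant for which Theorem 2.1 holds. Let $M$ be a function of $(Y,x_W)$, where $|W|\le n^{0.8}$. For $\tau\in\mathbb R$, define
$$S^\tau_{uv}=\operatorname{sgn}\big(nM_{uv}-\tau\|M\|_F\big).$$
This is a Boolean function of two signs. One is the sign of $M_{uv}$. The other is the sign of $n^2M_{uv}^2-\tau^2\|M\|_F^2$ if $\tau\ge0$, and of its negative if $\tau<0$.

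**Lemma C.1.** Suppose $\mathbb E|\operatorname{cor}(M)|\ge\delta\ge n^{-0.01}$, and let $n$ be large. There are a number $\tau$, vertices $u,v,u',v'$ with $u\notin W\cup\{v,u',v'\}$, labels $a_0,a_1$, and a function $\psi=\psi(x_v,x_{u'},x_{v'})\in[-1,1]$ such that $f=S^\tau_{uv}S^\tau_{u'v'}$ satisfies
$$\mathbb E[f\psi\mid x_u=a_1]-\mathbb E[f\psi\mid x_u=a_0]\ge\frac{\delta^4}{32k^4}.$$

*Proof of Theorem 2.2.* Put $c=c_0/40$. Apply Lemma C.1 with $\delta=n^{-2c}$, and let $\gamma=\delta^4/(32k^4)=\Theta(n^{-c_0/5})$. Write $E_i=\mathbb E[f\psi\mid x_u=a_i]$, so that $E_1-E_0\ge\gamma$.

Let $\operatorname{depth}(F)\le c_0\log_2n$. We may assume that $F$ has $m\le n$ inputs. Apply Theorem 2.1 with the revealed set $W\cup\{v,u',v'\}$. For every $z$,
$$\big|\mathbb E_\Phi[\psi\,f(\Phi(z))]-E_{F(z)}\big|\le2n^{-c_0}\le\gamma/8.\tag{C.1}$$
The value of $\psi$ depends on $\Phi$ but not on $z$.

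Draw $O(m/\gamma^2)$ independent maps $\Phi$. By Hoeffding's inequality and a union bound, some choice makes the empirical average within $\gamma/4$ of its mean for all $2^m$ inputs. Comparing this average with $(E_0+E_1)/2$ computes $F$, using one threshold gate.

Each $\Phi$ is local. The function $f$ is a Boolean function of four signs of polynomials of degree at most two in the gate values of the given circuit. The whole construction therefore has depth $\Delta+O(1)$ and size $(nS)^{O(1)}$. ∎

*Proof of Theorem 2.3.* For Cases 1 and 2, take $c=c_0/40$ and suppose that the conclusion fails. Then $\mathbb E|\operatorname{cor}(M)|\ge n^{-2c}$, so (C.1) holds as above.

Let $F$ be parity on $m=2^{\lfloor c_0\log_2n\rfloor}$ bits. Averaging (C.1) over uniform $z$ gives
$$\mathbb E_\Phi\,\mathbb E_z\big[\psi\,f(\Phi(z))\,(2F(z)-1)\big]\ge\gamma/4 .$$

In both cases, $f$ is a Boolean function of at most four PTFs of degree at most $2n^c$. (In Case 2, $\|M\|_F=n$.) Its Fourier expansion writes $f$ as a combination of at most 16 PTFs of degree at most $8n^c$, with coefficients in $[-1,1]$. Composing with $\Phi$ multiplies these degrees by at most $\ell$.

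Fact 3.1(a) now bounds the left side by $O(n^{c-c_0/2})$. This contradicts $\gamma=\Theta(n^{-c_0/5})$.

For Case 3, use the exponent $c/3$. By Fact 3.1(b) with error $1/n$, the estimator agrees with one from Case 2 with probability at least $1-1/n$. The theorem follows, with $c/3$ in all three cases. ∎

### C.1 Proof of Lemma C.1

For all $y\in\mathbb R$ and $R>0$,
$$\Big|y-\frac12\int_{-R}^R\operatorname{sgn}(y-\tau)\,d\tau\Big|\le\frac{y^2}R.\tag{C.2}$$
Apply this to $y=nM_{uv}/\|M\|_F$, whose mean square over all pairs is $1$. Every entry of $M^\circ$ has absolute value in $[1/k,1]$. Hence
$$|\operatorname{cor}(M)|\le\frac kR+\frac k{2n^2}\int_{-R}^R|\langle S^\tau,M^\circ\rangle|\,d\tau ,$$
which also holds when $M=0$.

Take $R=2k/\delta$. Then some $\tau$ satisfies $\mathbb E|\langle S^\tau,M^\circ\rangle|\ge n^2\delta^2/(4k^2)$. Squaring, we see that
$$\mathbb E\big[S^\tau_{uv}S^\tau_{u'v'}M^\circ_{uv}M^\circ_{u'v'}\big]\tag{C.3}$$
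is at least $\delta^4/(16k^4)$ on average over all quadruples.

The quadruples with $u\in W\cup\{v,u',v'\}$ form an $O(n^{-0.2})$ fraction. So (C.3) is at least $\delta^4/(32k^4)$ for some other quadruple. Put $\psi_a=\mathbf 1[x_v=a]\,M^\circ_{u'v'}$. Then (C.3) equals
$$\sum_a\mathbb E\Big[f\psi_a\Big(\mathbf 1[x_u=a]-\frac1k\Big)\Big]=\frac1{k^2}\sum_{a,b}\Big(\mathbb E[f\psi_a\mid x_u=a]-\mathbb E[f\psi_a\mid x_u=b]\Big).$$
Some pair $(a,b)$ attains at least the average. ∎

### C.2 Proofs of the remaining statements

*Proof of Corollary 2.4.* Take $p$ and $\delta$ from Fact 3.2, and apply (C.2) with $R=2/\delta$. Some $\tau$ then satisfies
$$\mathbb E\big[\operatorname{sgn}(p(Y)-\tau)\,M^\circ_{12}\big]\ge\delta^2/4 .$$
Relabel the vertices to define $M_{uv}$ for every pair $u\ne v$, and put $M_{uu}=1$. Then $\mathbb E\langle M,M^\circ\rangle=\Omega(n^2)$, while $\|M\|_F\|M^\circ\|_F\le n^2$ always. So $M$ achieves weak recovery.

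Each entry of $M$ is a threshold gate over $n^{O(\log n)}$ AND gates. The two lower bounds are Theorems 2.3 and 2.2. ∎

*Proof of Corollary 2.5.* Put $M=\hat\theta-\frac dn\mathbf 1\mathbf 1^{\top}$. Then
$$\|\hat\theta-\theta^\circ\|_F^2=\Big\|M-\frac{\varepsilon d}nM^\circ\Big\|_F^2\ge\big(1-\max\{\operatorname{cor}(M),0\}^2\big)\,\frac{\varepsilon^2d^2}{n^2}\,\|M^\circ\|_F^2 .$$
With probability $1-o(1)$, we have $\|M^\circ\|_F^2=(1+o(1))\,n^2(k-1)/k^2$. The first claim now follows from Theorem 2.3. The same inequality shows that beating the bound by a constant factor forces $\operatorname{cor}(M)=\Omega(1)$. ∎

*Proof of the last sentence of Theorem 2.6.* Given $F\in\mathsf{NC}^1$ on $m$ bits, choose $t=O(\log m)$ so that the encoding error is $o(1)$. The $d$-ary tree then has $m^{O(1)}$ leaves. Apply the distinguisher to $O(m)$ independent encodings and threshold the average, as in the proof of Theorem 2.2. This gives a $\mathsf{TC}^0$ circuit for $F$. ∎
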